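# Unknown Viewing Times Double the Worst-Case Bandwidth of Stall-Free Video Streaming in a Large Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that prefetches video does not know when its viewers will leave, so some of what it sends is wasted. We determine how much bandwidth makes up for this ignorance. The model is a slotted cell of fixed capacity, with a common bitrate, unlimited playout buffers, and arbitrary arrival and viewing times. An initial wait counts as a stall. The benchmark is a schedule that knows the whole future.

If the benchmark can avoid all stalls, a rule that uses only the arrival order avoids them with twice the bandwidth. No smaller factor works in large cells. With any factor $c>2$, an added admission rule starves at most $1+64c/(c-2)^2$ times as many viewers as the benchmark, at any load. For any given nondecreasing cost of stall duration, a factor $O(\varepsilon^{-2})$, with a very large constant, brings the cost within $1+\varepsilon$ of the benchmark. No constant factor gives such a guarantee for the mean per-viewer buffering ratio.

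## 1 Introduction

Buffer starvation is a leading cause of poor quality of experience (QoE) in video streaming. Prefetching is the usual defence. However, viewers often leave early, and data sent to them could have protected someone else.

Xu et al. [1] measured viewing times at a large provider and computed the starvation probability of a cell under discriminatory processor sharing (DPS). They found that progressive downloading makes starvation markedly worse, and they could model this effect only approximately. They also asked what is the least information about viewing time that an operator needs from the content provider.

We study the value of that information over all schedulers and all traffic, accounting exactly for wasted data. A scheduler is *blind* if it learns a viewing time only when the viewer leaves. We proceed through three questions.

*(1) How much bandwidth replaces knowledge of the viewing times?*

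Suppose that some schedule can carry the traffic without a stall when the capacity is $N$ times the bitrate. If viewing times are announced on arrival, earliest-deadline-first does so online with the same capacity [2].

Our first result is that a blind scheduler needs $(2-o(1))N$ in the worst case as $N\to\infty$, and that $2N$ always suffices. The rule is to serve the $k$-th youngest viewer at $(2-k/N)^+$ times the bitrate. The lower bound survives even when every viewing time is announced to within a large constant factor.

*(2) What if some starvation is unavoidable?*

Our second result is that $2$ is also the threshold for approximating the least possible starvation probability. With any larger bandwidth factor, a blind scheduler stays within a constant ratio of the optimum. The bound holds on every sample path, so it covers hyper-exponential, heavy-tailed, correlated and time-varying traffic.

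*(3) Which other QoE metrics can be protected in this way?*

Our third result covers every nondecreasing cost of a viewer's total stall time, at a much larger constant factor. In contrast, no constant factor suffices for the mean per-viewer buffering ratio.

Section 2 gives the model. Sections 3, 4 and 5 prove the three results, and Section 6 shows their limits. Section 7 reviews earlier work and Section 8 concludes.

## 2 Problem Description and System Model

This section defines the playout buffer, the schedulers and the metrics.

### 2.1 Playout Buffer

Time is slotted, and one video *segment* plays for one slot. An *input* is a finite set of viewers. Viewer $j$ arrives at the start of slot $a_j\ge1$ and watches $V_j\in\{1,2,\dots\}$ segments. Its *age* in slot $t$ is $t-a_j+1$.

Data is divisible and is sent in playback order to viewers who are present. Let $D_j(t)$ be the amount sent to $j$ by the end of slot $t$. Let $n_j(t)$ be the index of its first unplayed segment at the start of that slot. The viewer plays this segment if $D_j(t)\ge n_j(t)$, and otherwise *stalls*. It leaves after playing segment $V_j$, and its remaining buffer is wasted.

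Videos are treated as unending. The upper bounds also apply to finite videos, because the scheduler can pad them.

### 2.2 Resource Allocation

A schedule of capacity $N>0$ sends at most $N$ segments per slot. A *reference* is any schedule of capacity $N$ under which all viewers eventually leave. It may depend on the entire input. An input is *$N$-feasible* if some reference has no stall.

A blind scheduler has capacity $cN$. It knows $c$ and $N$, and it observes arrivals, playback and departures as they happen.

### 2.3 QoE Metrics

Let $S_j$ be the number of slots in which $j$ stalls, and let $S_j^*$ be this number under the reference. Viewer $j$ is *starved* if $S_j>0$. For random traffic, the *starvation probability* is the expected fraction of starved viewers. Unlike [1], we count an initial wait as a stall. Otherwise starvation could be avoided by keeping viewers queued.

Two inequalities describe what a reference can do. For $s\le t$,

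$$\sum_{j:\ s\le a_j\le t,\ S_j^*=0}\min(V_j,\,t-a_j+1)\le N(t-s+1),\tag{1}$$

because all these segments are sent during $[s,t]$. For an interval $I$ of $|I|$ slots and integers $d\ge0$, $y\ge1$,

$$\sum_{j:\ a_j\in I,\ S_j^*\le d}\min(V_j,y)\le N(|I|+d+y),\tag{2}$$

because each such viewer has played $\min(V_j,y)$ segments by age $d+y$.

## 3 Analysis of Stall-Free Playback

In this section we find the exact bandwidth factor needed by blind schedulers in a large cell.

**Theorem 1.**

(a) *For every $N>0$, a deterministic blind scheduler of capacity $2N$ has no stall on any $N$-feasible input.*

(b) *For every $c<2$ there are $N_0$ and $\mu$ with the following property. If $N\ge N_0$, every blind scheduler of capacity $cN$, even a randomized one, stalls with positive probability on some $N$-feasible input. This remains true if each viewer arrives with a label $H_j$ satisfying $H_j\le V_j\le\mu H_j$.*

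### 3.1 The Rank Rule

Order the viewers by arrival, breaking ties in a fixed way. Let $k_j(t)$ be the rank of $j$ among the viewers present in slot $t$, with rank 1 for the youngest. The *rank rule* sends viewer $j$ the amount

$$\big(2-k_j(t)/N\big)^+.\tag{3}$$

*Proof of Theorem 1(a).* The amounts (3) sum to at most $\int_0^{2N}(2-z/N)\,dz=2N$.

Suppose that the first stall occurs in slot $t$, to a viewer $j$ of age $x$. Up to slot $t$, every viewer $i$ is present only at ages at most $V_i$. The sum $\sum_{u=a_j}^t k_j(u)$ counts the slots spent in the cell by $j$ and by younger viewers. By (1), it is at most $Nx$. Therefore

$$D_j(t)\ge 2x-\frac1N\sum_{u=a_j}^t k_j(u)\ge x.\tag{4}$$

So $j$ does not stall, a contradiction. ∎

**Remark.** Part (a) extends to unequal bitrates and unequal static channels. If a segment of viewer $i$ costs $r_i$ units of capacity, replace $k_j(t)$ by the sum of $r_i$ over $j$ and the younger viewers present. The same proof applies, with weights $r_i$ in (1).

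### 3.2 The Role of Wasted Data

The lower bound uses traffic in which viewers leave at a constant rate. At any moment, the remaining viewers might stay on while a stream of much shorter views fills the cell. The scheduler must hold buffers against this possibility, and the departures waste them. This wasteful traffic then serves as the stream of short views at the next time scale.

*Proof of Theorem 1(b).* Put $\Delta=(2-c)/2$. Choose integers $m\ge2$ and $L$ so that, with $q=1-1/m$,

$$\frac2L\sum_{n=1}^L q(1-q^n)\ge c+\Delta.\tag{5}$$

Let $\mu=L+m$, and first assume that $m^{L+1}$ divides $N$. All inputs below carry labels.

Call a deterministic scheduler of capacity $cN$ *safe* if it sees only the labels and the past, and never stalls on an $N$-feasible input. A *block of length $H$ and strength $\kappa$* is a random input with two properties:

- Every outcome is $N$-feasible, and without stalls all viewing takes place in slots $1,\dots,H$.
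- Every safe scheduler sends at least $\kappa NH$ segments on it in expectation.

The empty input has length 1 and strength 0. If a safe scheduler exists, no block has strength above $c$. To rule out safe schedulers, it therefore suffices to turn a block $\Pi$ of length $H$ and strength $\kappa$ into a block of strength $\kappa+\Delta$.

**The new block.** Take $L$ rounds of $H$ slots. At the start of each round, a cohort of $N/m$ viewers with label $H$ arrives. At the end of each round, a uniformly random fraction $1/m$ of the remaining members of each cohort leaves. After round $L$, everyone else leaves too. The divisibility assumption makes all these numbers integers.

Round $n$ has $N(1-q^n)\le N$ viewers, so every outcome is $N$-feasible. Of these viewers, $s_n=Nq(1-q^n)$ survive the random departures. Fix a safe scheduler, and let $Q_n$ be the survivors' total buffer at the end of round $n$.

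**The buffers must be large.** Alter the input after round $n$ as follows. Cancel the later cohorts, let every survivor watch exactly $m$ more rounds, and put an independent copy of $\Pi$ in each of these rounds. This does not change $Q_n$.

In the altered input, a cohort that has completed $y$ rounds by the end of round $n$ watches a total of

$$\frac{NH}{m}\big(1+q+\dots+q^{y-1}+mq^y\big)=NH$$

segments. A reference can send all of them during the cohort's arrival round, giving member $j$ the rate $V_j/H\ge1$. Its capacity is then entirely free from round $n+1$ onward.

Consider one copy of $\Pi$, and condition on the cohorts and the earlier copies. Replacing this copy and the later ones by any $N$-feasible input, shifted to the start of this round, keeps the whole input $N$-feasible. Hence the scheduler's treatment of the new viewers is itself a safe scheduler. It sends the copy at least $\kappa NH$ segments in expectation.

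The survivors thus receive at most $m(c-\kappa)NH$ further segments in expectation, yet they play $mHs_n$. It follows that

$$\mathbb E Q_n\ge mH\big(s_n-(c-\kappa)N\big).\tag{6}$$

**The buffers are wasted.** Return to the unaltered block. Given the past, each viewer in round $n$ is chosen to leave with probability $1/m$. The chosen viewers therefore waste $\mathbb EQ_n/(m-1)\ge\mathbb EQ_n/m$ in expectation. In addition, at least $Hs_n$ segments are played in round $n$. By (5) and (6), the expected amount sent is at least

$$\sum_{n=1}^L H\big(2s_n-(c-\kappa)N\big)\ge(\kappa+\Delta)N\cdot LH.$$

The new block has strength $\kappa+\Delta$, so no safe scheduler exists.

**General $N$ and randomization.** Run the argument with some $c'\in(c,2)$ and with the largest multiple $N'\le N$ of the corresponding $m^{L+1}$. For large $N$ we have $cN\le c'N'$, and every $N'$-feasible input is $N$-feasible.

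Finally, there are countably many inputs. If a randomized scheduler almost surely avoided stalls on each feasible input, some choice of its random seed would be safe. ∎

## 4 Analysis of Starvation Probability

We now drop the feasibility assumption and add an admission rule to the rank rule.

**Theorem 2.**

(a) *For every $c>2$ and $N>0$ there is a deterministic blind scheduler of capacity $cN$ with the following property. On every input, if a reference starves $B$ viewers, the scheduler starves at most*

$$\frac{64c}{(c-2)^2}\,B$$

*of the other viewers.*

(b) *For $N=1$ and $c\ge1$, no blind scheduler of capacity $cN$, even a randomized one, guarantees a ratio below $1+1/(4c)$ for the expected number of starved viewers.*

For any traffic law, the starvation probability is therefore within a factor $1+64c/(c-2)^2$ of the optimum at capacity $N$. By Theorem 1(b), no finite ratio is possible for $c<2$ in large cells.

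### 4.1 Admission Control

Set

$$\alpha=\frac c2,\qquad\theta=\frac{\alpha-1}{4\alpha},\qquad\beta=\alpha(1-\theta).$$

The *candidates* in a slot are the viewers present who have not been dropped earlier. Each candidate is either *dropped* for good or *protected* in that slot.

Let $W(s,t)$ count the pairs $(j,u)$ such that $a_j\ge s$, $u\le t$, and $j$ is protected in slot $u$. At the start of slot $t$, compute

$$W^+(s,t)=W(s,t-1)+\#\{\text{candidates }j\text{ with }a_j\ge s\}.$$

Call $I=[s,t]$ *overloaded* if $W^+(s,t)>\beta N|I|$. The scheduler then takes three steps.

1. For each overloaded $I=[s,t]$, drop every candidate that arrived in $I$ and has age at least $\theta|I|$.
2. Protect the other candidates. Serve them by (3), ranking them among themselves and replacing $N$ by $\alpha N$.
3. Give unused capacity to dropped viewers.

**Lemma 1.** *$W(s,t)\le\alpha N(t-s+1)$ whenever $s\le t+1$.*

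*Proof.* We use induction on $t-s$, starting from $W(t+1,t)=0$. If $[s,t]$ is not overloaded, the claim follows from $W\le W^+$.

Otherwise let $u\le t$ be the first slot for which $I=[s,u]$ is overloaded. Then $W(s,u-1)\le\beta N|I|$. Let $s'$ be the least integer greater than $s+(1-\theta)|I|$, so that $s<s'\le u+1$.

A viewer with $s\le a_j<s'$ has age at least $\theta|I|$ in slot $u$. It is therefore not protected in that slot or later. Hence

$$W(s,t)\le W(s,u-1)+W(s',t)\le\alpha N(s'-s)+\alpha N(t-s'+1).\qquad∎$$

The ranks of a protected viewer $j$ up to slot $t$ sum to at most $W(a_j,t)$. By Lemma 1 and the calculation (4), protected viewers never stall.

### 4.2 Counting the Dropped Viewers

*Proof of Theorem 2(a).* Call viewer $k$ *good* if $S_k^*=0$, and *bad* otherwise. Let $C_k$ be the interval of slots in which $k$ is a candidate. Since protected viewers never stall, $|C_k|\le V_k$.

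For each dropped good viewer $j$, choose an overloaded interval $I_j=[s,t]$ that caused the drop. Then $C_j\subseteq I_j$ and $|C_j|\ge\theta|I_j|$. Split $W^+(s,t)$ as follows.

- Good viewers contribute at most $N|I_j|$, by (1).
- Viewers who arrived in $I_j$ and are protected in slot $t$ have age below $\theta|I_j|$. They contribute at most $\alpha\theta N|I_j|$, by Lemma 1.
- Every other contributor $k$ is bad, has $C_k\subseteq I_j$, and contributes at most $|C_k|$.

With $\gamma=\beta-1-\alpha\theta=(\alpha-1)/2$, we obtain

$$1\le\frac1{\gamma N|I_j|}\sum_{k\text{ bad}:\ C_k\subseteq I_j}|C_k|.\tag{7}$$

Fix a bad viewer $k$, and consider the dropped good viewers $j$ with $C_k\subseteq I_j$. Those intervals $I_j$ that have length at most $z$ together cover at most $2z$ slots. Inside $I_j$, the reference sends $j$ at least $\theta|I_j|$ segments. So these lengths sum to at most $2Nz/\theta$. Using $1/x=\int_x^\infty2xz^{-3}\,dz$, we get

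$$\sum_{j:\ C_k\subseteq I_j}\frac1{|I_j|}\le\int_{|C_k|}^\infty\frac{4N}{\theta z^2}\,dz=\frac{4N}{\theta|C_k|}.$$

Summing (7) over $j$ now bounds the number of dropped good viewers by $4B/(\gamma\theta)=64cB/(c-2)^2$. ∎

*Proof of Theorem 2(b).* In each of $m$ consecutive slots, let $h=\lceil2c\rceil$ viewers arrive. One of them, chosen uniformly and independently, has viewing time 1. The others have viewing time $m$. A reference serves all short views on time and starves at most $m(h-1)$ viewers.

Under a blind scheduler, at most $c$ newcomers play in their arrival slot. Each short view therefore stalls with probability at least $1/2$. At most $2c$ long views avoid a stall, since each needs $m$ segments within $2m$ slots.

The expected number starved is thus at least $m(h-1)+m/2-2c$. Since $h-1<2c$, the claim follows for large $m$. ∎

## 5 Extension to Stall Duration

The admission rule ignores how long a dropped viewer waits. This section treats costs that depend on that time. A *stall cost* is a nondecreasing function $g:\{0,1,\dots\}\to[0,\infty)$ with $g(0)=0$.

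**Theorem 3.** *There is an absolute constant $A$ such that the following hold for all $N>0$ and $0<\varepsilon\le1$.*

(a) *For every stall cost $g$, a deterministic blind scheduler of capacity $A\varepsilon^{-2}N$, which depends on $g$, satisfies*

$$\sum_j\big(g(S_j)-g(S_j^*)\big)^+\le\varepsilon\sum_jg(S_j^*)\tag{8}$$

*for every input and every reference.*

(b) *A single deterministic blind scheduler of capacity $A\varepsilon^{-1}N$ satisfies (8) for all convex stall costs at once.*

The proof gives $A=5\cdot10^8$, so this theorem is qualitative and is not a dimensioning rule.

### 5.1 The Checkpoint Scheduler

Fix $\delta\in(0,1]$, put $b=8000/\delta$, and use capacity $1200bN$. Fix *checkpoints* $1=d_0<d_1<\cdots$ that are powers of two. The list may end with $\infty$.

A viewer is *regular* whenever its age is a checkpoint, and it stays regular until it is *suspended*. A suspension lasts until its age reaches the next checkpoint. A regular viewer has weight $\phi_j(t)=1$. A suspended viewer of age $x\in[d_i,d_{i+1})$ has weight $x/d_{i+1}$.

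In slot $t$, set

$$D_j(t)=\max\big\{D_j(t-1),\ \min\{2n_j(t),\ \lambda(t)\phi_j(t)\}\big\},\tag{9}$$

where $\lambda(t)$ is the supremum of the levels for which this fits in the capacity. If $\lambda(t)<\infty$, the capacity is used in full. If $\lambda(t)=\infty$, viewers of positive weight reach the cap $2n_j(t)$, and the remainder goes to viewers of weight zero, up to the same cap.

At the end of the slot, apply two rules.

- **Stall rule.** Suspend every regular viewer who stalled.
- **Crowd rule.** For each power of two $h$, let *class $h$* consist of the viewers who were regular in this slot, with age in $[h,2h)$ and $n_j(t)>h/2$. If the class has more than $bN$ members, suspend all of them, including any who are leaving.

Stalls occur only in fully used slots, and $D_j\le2V_j$. Hence all viewers eventually leave.

For a finite checkpoint $d_i$, let $K_i$ be the number of suspensions at ages at least $d_i$. Let $U_i$ be the set of viewers who undergo one, and let $B_i=\{j:S_j^*\ge2d_i\}$. The following estimate is proved in Appendix A.

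**Lemma 2.** $|U_i\setminus B_i|\le\delta\,(|B_i|+K_i)$.

### 5.2 Choosing the Checkpoints

*Proof of Theorem 3.* Put $w_i=g(2d_i)$ and $w_{-1}=0$. Suppose that for some $\eta\in(0,1]$ and $\kappa\ge1$, every finite checkpoint satisfies

$$w_i\ge(1+\eta)w_{i-1},\qquad g(s)\le\kappa w_i\ \text{ for all }s<d_{i+1}.\tag{10}$$

Write $v_i=w_i-w_{i-1}$, so that $w_i\le2v_i/\eta$. Let

$$G^*=\sum_jg(S_j^*),\qquad\Gamma=\sum_iv_i|U_i\setminus B_i|.$$

The sets $U_i$ decrease with $i$, as do the sets $B_i$. A stall at age at least $d_i$ puts the viewer in $U_i$. Therefore

$$g(S_j)\le\kappa\sum_{i:\,j\in U_i}v_i,\qquad\sum_{i:\,j\in B_i}v_i\le g(S_j^*).$$

So the left side of (8) is at most $\kappa\Gamma+(\kappa-1)G^*$.

A viewer is suspended at most once in each age range $[d_k,d_{k+1})$, so $K_i\le\sum_{k\ge i}|U_k|$. Lemma 2 gives

$$\Gamma\le\delta G^*+\delta\sum_kw_k|U_k|\le\delta G^*+\frac{2\delta}\eta(G^*+\Gamma).$$

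If $\delta\le\eta/4$, this yields $\Gamma\le6\delta G^*/\eta$.

For (a), take $\eta=\varepsilon/2$, $\kappa=1+\eta$ and $\delta=\varepsilon^2/48$. Let $d_{i+1}$ be the largest power of two with $g(d_{i+1})\le(1+\eta)w_i$, or $\infty$ if every power qualifies. Then $d_{i+1}\ge2d_i$ and (10) holds, which gives (8).

For (b), take $d_i=2^i$. Convexity gives $g(2s)\ge2g(s)$, so (10) holds with $\eta=\kappa=1$. Take $\delta=\varepsilon/6$. ∎

## 6 Limits of Extra Bandwidth

This section shows that the scheduler, the metric and the common bitrate all matter.

**Proposition 4.** *Fix any $c\ge1$.*

(a) *Suppose that capacity $2c$ is divided among all viewers present, in proportion to weights in a fixed range $[1,R]$, as in DPS with progressive downloading. Then some 2-feasible input causes a stall.*

(b) *For $N=1$, no blind scheduler of capacity $c$ has a bounded ratio for the mean of the buffering ratios $S_j/(S_j+V_j)$.*

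(c) *Let $N=1$, and let the capacity needed per segment vary without bound among viewers. For any stall cost with $g(1)>0$, no deterministic online scheduler of capacity $c$ has a bounded ratio, even if viewing times are announced on arrival.*

*Proof.* (a) For $k=0,\dots,K$, let viewer $k$ arrive in slot $2^K-2^k+1$ with viewing time $2^k$. At capacity 2, each download can finish before the next arrival, without a stall. All $K+1$ viewers are present in slot $2^K$. The newcomer receives at most $2cR/(K+1)$, which is below 1 for large $K$.

(b) Let $K=\lceil2c\rceil$ viewers arrive together, with viewing times $H,H^2,\dots,H^K$ in random order. Serving the shortest first makes every buffering ratio at most $1/(H-1)$.

A blind scheduler learns nothing in the first $H$ slots, during which at most $cH$ segments are played. The shortest view therefore stalls in at least $H/2$ of these slots in expectation. Its expected buffering ratio is at least $1/4$. Let $H\to\infty$.

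(c) Take an integer $K>8c$. Build a tree of intervals with $K$ levels and a root of length $(2K)^K$. Each nonleaf is cut into $2K$ equal parts, and all but the first are its children. Every level covers at least half of the root.

Number the nodes in left-to-right post-order. At the start of interval $I_v$, let $\Lambda^v$ viewers arrive, each with viewing time $|I_v|$ and segment cost $1/(2\Lambda^v)$. Serving half of every batch without stalls would need average capacity at least $K/8>c$. So more than half of some batch $v$ stalls within $I_v$. Delete all arrivals after $I_v$.

A reference can serve $v$ and its ancestors without stalls. Each proper ancestor gets capacity 1 during its first part, nothing during the child containing $I_v$, and $1/2$ in the rest of its interval. Batch $v$ gets $1/2$.

All other remaining batches have numbers below $v$, and so contain at most $\Lambda^v/(\Lambda-1)$ viewers in total. They can be served afterwards, with stall times bounded independently of $\Lambda$. Let $\Lambda\to\infty$. ∎

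## 7 Related Work

The closest streaming papers are [1] and [3], which compute starvation probabilities for given sharing rules under Markovian traffic. Rao et al. [4] quantified the waste caused by early departures. Chen, Zhou and Chiu [5] used measured departure behaviour to guide bandwidth allocation. Reisslein and Ross [6] proposed prefetching to the shortest buffer. Bethanabhotla, Caire and Neely [7] proved sample-path guarantees for video utility, handling stalls through a separate buffering scheme. We know of no earlier worst-case comparison between blind and fully informed prefetching in a shared cell.

Trading speed for information is the method of Kalyanasundaram and Pruhs [8]. For costs of flow time, Im, Moseley and Pruhs [9] treated general cost functions with known job sizes. Fox et al. [10] treated convex ones with unknown sizes. Both use speed $2+\varepsilon$; see also [11]. These results do not bound stalls. A viewer's optimal stall time can be zero however long it stays, and work done for it can be wasted.

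Several ingredients have precedents:

- Sharing according to arrival order appears in [12] and [13].
- Rule (9) is a capped, weighted form of shortest-elapsed-time-first, which is analysed in [8].
- Comparing rejections with those of an optimum follows [14].
- Proposition 4(b) parallels the lower bounds for mean slowdown in [15].
- Proposition 4(c) is in the spirit of known impossibility results for deadlines and job-dependent costs.
- The covering step in Appendix A is a version of the classical rising-sun argument.

## 8 Conclusion

In a large cell of fixed capacity with a common bitrate, not knowing viewing times costs a factor of two in worst-case bandwidth. Above that factor, an operator needs no information from the content provider to stay within a constant ratio of the optimal starvation probability.

The exact factor for small cells and the best factor for stall duration remain open. Fading channels are not covered.

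## Appendix A: Proof of Lemma 2

Fix $i$, and put $d=d_i$ and $M=|B_i|+K_i$. Here a viewer is *good* if it is not in $B_i$. By construction, for every finite checkpoint $T$, a viewer of age $x\le T$ has weight at least $x/T$.

**Step 1: Crowd suspensions.** The members of a class $h\ge d$ arrived in $h$ consecutive slots and have $V_j>h/2$. By (2), at most $N(2h+2d)/(h/2)\le8N$ of them are good. A suspended class has more than $bN$ members. So the crowd rule suspends at most $8M/b$ good viewers at ages at least $d$.

**Step 2: A stall implies congestion.** Let $G$ be the set of good viewers whose first suspension at age at least $d$ is caused by a stall. For $j\in G$, let $t_j$ be the slot of this stall and $x_j$ the age. Put $J_j=[a_j,t_j]$ and $y_j=n_j(t_j)\le\min(V_j,x_j)$.

For $\ell\in\{4,8,16,\dots\}$, define

$$G_\ell=\{j\in G:\ell/8<y_j\le\ell/4\},\qquad E_\ell=\{t:\lambda(t)\le\ell\}.$$

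Slots range over all integers, with $\lambda=\infty$ when the cell is empty. The set $E_\ell$ is finite.

Let $j\in G_\ell$. At least $3x_j/4$ slots of $J_j$ have age at least $x_j/4$, and in them $\phi_j\ge1/4$. If such a slot $t$ is outside $E_\ell$, then $\lambda(t)\phi_j(t)>y_j>D_j(t)$. By (9), $D_j(t)=2n_j(t)$, so $j$ plays a segment of index below $y_j/2$. This happens at most $x_j/2$ times. Hence

$$|E_\ell\cap J_j|\ge|J_j|/4.\tag{11}$$

**Step 3: Covering.** Take the viewer $j\in G_\ell$ with the latest $t_j$. Let $I$ be the longest interval ending at $t_j$ with $|E_\ell\cap I|\ge|I|/8$. Remove all $k\in G_\ell$ with $t_k\in I$, and repeat. The resulting intervals are disjoint. Let $L_\ell$ be their total length.

By (11), each $I$ contains its $J_j$, so $|I|\ge d$ and $|I|>\ell/8$. Let $I^+$ consist of $I$ and the preceding $10|I|$ slots. By maximality, fewer than one eighth of the slots in $I^+\setminus I$ belong to $E_\ell$. Thus

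$$I^+\setminus I\text{ contains at least }\ell\text{ slots outside }E_\ell.\tag{12}$$

Every viewer $k$ removed with $I$ has $|J_k|\le|I|$. Indeed, if $J_k\not\subseteq I$, maximality applied to $J_k\cup I$ gives $|J_k|/4<(|J_k|+|I|)/8$.

These viewers therefore arrived within $2|I|$ slots and have $y_k\le\min(V_k,|I|)$. By (2), their values $y_k$ sum to at most $5N|I|$. Hence

$$|G_\ell|\le40NL_\ell/\ell.\tag{13}$$

**Step 4: Runs.** Cut each viewer's stay into *runs*, with a cut after every suspension at age at least $d$. The first run has *target* $T=d$. The target of a later run is the first checkpoint after the preceding suspension. Runs with infinite target receive nothing in $E_\ell$, and we ignore them.

For a run with target $T$, put $\psi(x)=\min(1,x/T)$. From age $T$ until the run ends, the viewer is regular and plays in every slot except possibly the last. Consequently:

- From arrival until the run ends, the weight at age $x$ is at least $\psi(x)$.
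- During a later run, the weight equals $\psi(x)$.
- If the run receives data in a slot $t\in E_\ell$ at age $x$, then $D_j(t)\le\ell\phi_j(t)\le\ell$. Fewer than $\ell$ segments were played before $t$, so $x<T+\ell$.

Call a run *charged* unless it is the first run of a good viewer. There are at most $M$ charged runs. Give each the window $\Omega=[a_j-T,\,a_j+5T)$ and the height $1/T$.

Let $\nu(t)$ be the total height of the windows containing $t$, and let $Z_\ell=\{t:\nu(t)>bN/\ell\}$. Since $\sum_t\nu(t)\le6M$ and the levels $\ell$ are powers of two,

$$\sum_\ell\frac{|Z_\ell|}\ell\le\sum_t\frac{2\nu(t)}{bN}\le\frac{12M}{bN}.\tag{14}$$

**Step 5: Who receives the data.** Fix $\ell$ and one of its intervals $I$. We bound the data sent in $(I\cap E_\ell)\setminus Z_\ell$ by dividing the receiving runs into four types.

*Type 1: uncharged runs.* Here $x<d+\ell<9|I|$, so the viewer arrived in $I^+$. It receives at most $\min(\ell,2V_j)\le2\min(V_j,4|I|)$. By (2), the total is at most $34N|I|$.

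*Type 2: charged runs with $\ell\le4T$.* Every receiving slot lies in $\Omega$. We claim that the run receives at most $\ell\,|\Omega\cap I^+|/T$. Let $t$ be its last receiving slot in the set considered.

For a first run, the $T=d$ slots ending at $t$ lie in $\Omega\cap I^+$. The claim follows from $D_j(t)\le\ell$.

For a later run, we find a slot $u$ with

$$D_j(u)\ge\ell\,\psi(u-a_j+1).$$

If $a_j\in I^+$, take $u=a_j-1$. Otherwise the viewer is present throughout $I^+\setminus I$ and plays fewer than $\ell$ segments there. By (12), it stalls there in some slot $u\notin E_\ell$. It is below its cap in that slot, so (9) gives the inequality.

In both cases the run receives at most $D_j(t)-D_j(u)\le\ell(t-u)/T$, and $(u,t]\subseteq\Omega\cap I^+$. This proves the claim.

Each window concerned contains a slot outside $Z_\ell$. Such windows have total height at most $2bN/\ell$ at every slot. This is immediate outside $Z_\ell$. At a slot in $Z_\ell$, each such window covering it also covers the nearest slot outside $Z_\ell$ on the left or on the right. The Type 2 total is therefore at most $2bN|I^+|=22bN|I|$.

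*Type 3: charged runs with $\ell\ge8T$ that reach age $\ell/2$.* Put $h=\ell/4\ge2T$. A viewer has at most one such run. Viewers with such runs who arrive in $h$ consecutive slots are simultaneously in class $h$ in some slot, and are not suspended in it. So there are at most $bN$ of them.

The recipients have $x<T+\ell<9|I|$, so they arrived in $I^+$. This interval is covered by at most $13|I|/h$ intervals of length $h$. Each recipient gets at most $\ell=4h$, for a total of at most $52bN|I|$.

*Type 4: the remaining charged runs.* Such a run ends at an age $X<\ell/2$ and receives at most $2X$ altogether. Let $Y_\ell$ be the total received by these runs over all intervals of level $\ell$. Since $\sum_{\ell>2X}2X/\ell\le2$,

$$\sum_\ell Y_\ell/\ell\le2M.\tag{15}$$

**Step 6: Summation.** Every slot of $E_\ell$ carries $1200bN$ segments. Summing over the intervals of level $\ell$, and using $b\ge34$, gives

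$$1200bN\Big(\frac{L_\ell}8-|Z_\ell|\Big)\le(34+74b)NL_\ell+Y_\ell\le75bNL_\ell+Y_\ell.$$

Thus $NL_\ell\le16N|Z_\ell|+Y_\ell/(75b)$. By (13), (14) and (15),

$$|G|\le40\Big(\frac{192M}b+\frac{2M}{75b}\Big)\le\frac{7720M}b.$$

Adding the bound from Step 1 gives $|U_i\setminus B_i|\le8000M/b=\delta M$. ∎
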